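\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dH}{\mathbb{H}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Horizontal mean curvature flow through characteristic points]{Horizontal mean curvature flow through characteristic points: short time existence for contact-convex hypersurfaces and loss of smoothness.}
\author{Claude}
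\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how a smooth closed hypersurface with characteristic points evolves by horizontal mean curvature flow. We work in sub-Riemannian geometries with Lipschitz coefficients whose contact vector fields span the tangent space. If the hypersurface is transverse to a contact vector field, then the stochastic generalized evolution of Dirr, Dragoni and von Renesse is, for a short time, a Lipschitz hypersurface moving with bounded speed. In the first Heisenberg group this covers an open and dense set of smooth closed surfaces. In that group we also show that the evolution need not attain its initial datum in $C^1$, and that the zero set of any continuous viscosity solution can be a closed $C^2$ interface of genus at least two for at most countably many times.
\end{abstract}
\maketitle

\section{Introduction.}
A smooth closed hypersurface of Euclidean space moves smoothly by mean curvature for a short time. During this time the generalized evolution of Chen--Giga--Goto \cite{CGG} and Evans--Spruck \cite{ES} agrees with the smooth one. In this paper we ask what remains of this basic fact in sub-Riemannian geometries.

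The difficulty comes from the characteristic points, where the tangent space contains the horizontal space and the law of motion is not defined. Such points are present from the start. In the Heisenberg group $\dH^1$, every closed connected surface other than a torus has some.

For this reason the theory has been built on weak solutions. Dirr, Dragoni and von Renesse \cite{DDR}, extending the Euclidean results of \cite{BCQ,ST}, proved that the value function of a stochastic control problem solves the level set equation. The optimal controls near characteristic points were later studied in \cite{DDG}. Capogna and Citti \cite{CC} constructed viscosity solutions in Carnot groups. Uniqueness results were obtained by Ferrari, Liu and Manfredi \cite{FLM} under axial symmetry, and by Baspinar and Citti \cite{BC} for a class of solutions tied to the Riemannian approximation. Recently Bombardieri, Fogagnolo and Franceschi \cite{BFF} constructed non-fattening flows in $\dH^1$ from strictly mean convex surfaces that are axisymmetric or have no characteristic points, and Cesaroni, Novaga and Pozzi \cite{CNP} constructed flat flows. As far as we know, these results do not say whether a given closed surface with characteristic points and without symmetries is still a surface at any positive time.

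We prove three results. All regularity classes are meant in the Euclidean sense.

The first is a \emph{short time existence theorem} (Theorem \ref{thm:exist}). Assume the Lipschitz conditions of \cite{DDR}, and assume that the vector fields preserving the horizontal distribution span the tangent space. The latter holds for contact structures and for Lie groups. If a closed $C^2$ hypersurface is transverse to such a field, then for a short time the evolution constructed in \cite{DDR} is a Lipschitz graph over it. This evolution has bounded speed, does not fatten, and is Lipschitz stable under perturbations of the datum. The transversality condition is known in contact topology as convexity. By a theorem of Giroux \cite{G}, it holds for an open and dense set of smooth closed surfaces in any contact manifold of dimension three.

The second is a \emph{topological obstruction to smoothness} in $\dH^1$ (Theorem \ref{thm:genus}). For any continuous viscosity solution, and at all but countably many times, a closed connected $C^2$ interface between its two signs is a sphere or a torus. Hence a generic surface of genus at least two survives for a while as a Lipschitz surface of the same genus, but it is $C^2$ for at most countably many of those times. Classical solutions of such genus do not exist at all.

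The third concerns \emph{hyperbolic characteristic points} in $\dH^1$ (Theorem \ref{thm:hyp}). Near such a point of a smooth initial surface, the curvature of the evolution tends to infinity as $t\downarrow0$. If the stable separatrix is straight near the point, the disturbance travels along it with infinite speed, and the initial datum is not attained in $C^1$. So ``Lipschitz'' cannot be replaced by ``$C^1$ in space and time'' in the first result, even for smooth spheres.

The existence theorem concerns the evolution given by the value function. We neither use nor prove a comparison principle, and we do not know whether convexity is necessary. The proof is stochastic. We move a nearly optimal path by a contact transformation with random parameters, and we steer these parameters so that the new path is admissible after a change of time. Combining symmetries with a shift in time to exclude fattening is an idea from the Euclidean theory, see \cite{BSS}, and right-invariant fields are used for gradient bounds in \cite{CC,BFF}. The new point is that contact transformations, which are in general not symmetries of the equation, suffice.

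The paper is arranged as follows.

In Section 2 we introduce contact-convex hypersurfaces and the notation for graphs in $\dH^1$. In Section 3 we recall the level set equation and prove a barrier lemma. In Section 4 we construct the coupling of controlled paths, and in Section 5 we deduce short time existence. Section 6 contains the two results on loss of smoothness. The barriers needed at a hyperbolic point are built in the Appendix.

\section{Contact vector fields and characteristic points.}
\subsection{Contact-convex hypersurfaces.}
Let $X_1,\dots,X_m$, $m\ge2$, be smooth H\"ormander vector fields on $\R^n$, and let $\sigma=[X_1,\dots,X_m]^T$. As in \cite{DDR}, we assume throughout that the $X_i$ and the Euclidean derivatives $\nabla_{X_i}X_j$ are globally Lipschitz. We write $\cX\varphi=(X_1\varphi,\dots,X_m\varphi)^T$, and $(\cX^2\varphi)^*$ for the symmetric part of the matrix $(X_iX_j\varphi)$.

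\begin{defi}
A smooth vector field $W$ on $\R^n$ is a \emph{contact vector field} if $[W,X_i]=\sum_jc_{ij}X_j$ with smooth functions $c_{ij}$. The geometry is \emph{transitive} if the contact vector fields span $\R^n$ at every point. The $C^2$ boundary $\Gamma_0$ of a bounded open set $\Omega$ is \emph{contact-convex} if some contact vector field points strictly outward at every point of $\Gamma_0$.
\end{defi}

Contact-convexity is preserved by $C^1$-small perturbations. It does not involve the sign of any curvature.

\begin{ex}[Lie groups]
If the $X_i$ are left-invariant for a group law on $\R^n$, the right-invariant fields commute with them. So the geometry is transitive. In a Carnot group the generator of the dilations is a contact vector field, so strictly star-shaped hypersurfaces are contact-convex.
\end{ex}

\begin{ex}[Contact structures]\label{ex:contact}
Let $X_1,\dots,X_m$ be a frame of a contact distribution, as in the Heisenberg groups and in the roto-translation geometry. Every smooth function is the Hamiltonian of a contact vector field, and the geometry is transitive. For $n=3$, every smooth closed surface can be approximated in $C^\infty$ by contact-convex ones \cite{G}. In higher dimension this is true in $C^0$ \cite[Theorem 1.4]{BCHH}.
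\end{ex}

\subsection{Graphs in the Heisenberg group.}
On $\dH^1$ we use coordinates in which
$$X_1=\partial_x+y\partial_z,\qquad X_2=\partial_y .$$
They are obtained from those of \cite{DDR} by the substitution $z\mapsto xy/2-z$. For a function $f(x,y)$ set
$$
V_f=(f_y,\;y-f_x),\qquad
A_f=\begin{pmatrix}f_{xx}&f_{xy}-\frac12\\ f_{xy}-\frac12&f_{yy}\end{pmatrix}.
$$
If $\varphi=z-f$, then $V_f$ is $\cX\varphi$ turned by a right angle, and $(\cX^2\varphi)^*=-A_f$. The characteristic points of the graph $z=f$ are the zeros of $V_f$. A direct computation gives
\begin{equation}\label{eq:det}
\tr DV_f=1,\qquad \det DV_f=\det A_f+\tfrac14 .
\end{equation}
Near a characteristic point every $C^2$ surface is such a graph.

\begin{defi}
A characteristic point is \emph{umbilic} if $A_f$ is a multiple of the identity there. It is \emph{hyperbolic} if $\det DV_f<0$ there. In the second case the \emph{stable direction} is the eigendirection of the negative eigenvalue of $DV_f$.
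\end{defi}

Left translations and rotations of the frame act on $f$ by a rigid motion of the plane and the addition of a quadratic polynomial. They preserve these notions. A \emph{horizontal segment} is a piece of an integral curve of a constant combination of $X_1$ and $X_2$.

\section{Generalized evolution and barriers.}
The level set equation of horizontal mean curvature flow is
\begin{equation}\label{eq:level}
u_t=\tr(\cX^2u)^*-\Big\langle(\cX^2u)^*\frac{\cX u}{|\cX u|},\frac{\cX u}{|\cX u|}\Big\rangle .
\end{equation}
Viscosity solutions are defined as in \cite{DDR}, through the semicontinuous envelopes of the right-hand side. The generalized evolution is $\Gamma(t)=\{u(t,\cdot)=0\}$.

In the rest of this section $u$ is a continuous viscosity solution on $[0,T)\times\dH^1$. The supersolution property then reads as follows. At a local minimum of $u-\varphi$ with $t>0$,
\begin{equation}\label{eq:super}
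\varphi_t\ge\langle(\cX^2\varphi)^*\tau,\tau\rangle\quad\text{for some unit vector }\tau\perp\cX\varphi .
\end{equation}
The function $-u$ is also a solution. Condition \eqref{eq:super} is closed under limits, and it is invariant under composition with smooth functions of positive derivative. Hence $u^+=\max(u,0)$ is a supersolution.

\begin{lemma}[Barriers]\label{lem:barrier}
Let $0\le t_0<t_1<T$, let $P\subset[t_0,t_1]\times\R^3$ be compact, and let $\varphi$ be $C^2$ near $P$. Assume that at every point of $P$ where $u\le0$ the following hold.
\begin{enumerate}
\item We have $t>t_0$, and $P$ coincides near the point with $\{\varphi\ge0,\ t\le t_1\}$.
\item If $\varphi=0$ there, then $\varphi_t<\langle(\cX^2\varphi)^*\tau,\tau\rangle$ for every unit vector $\tau\perp\cX\varphi$.
\end{enumerate}
Then $u>0$ on $P$.
\end{lemma}

\begin{proof}
We start with an observation. Let $\bar t>0$ and $u(\bar t,\bar p)\le0$. Let $\phi\in C^2$ vanish at $(\bar t,\bar p)$ and satisfy $\phi\le0$ on $\{u\le0,\ t\le\bar t\}$ near this point. Then $\phi$ satisfies \eqref{eq:super} at $(\bar t,\bar p)$. Indeed, minimize
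$$ju^+-\phi+|p-\bar p|^4+(t-\bar t)^2+\frac{\epsilon}{\bar t-t}$$
over a small cylinder with top at time $\bar t$. As $\epsilon\to0$ and then $j\to\infty$, the minimum points tend to $(\bar t,\bar p)$. We apply \eqref{eq:super} to $u^+$ at these points. The time derivative of the last term has the favourable sign, and we pass to the limit.

Now suppose that $(\bar t,\bar p)\in P$ is a point with $u\le0$ and $\bar t$ minimal. If $\varphi>0$ there, then by (1) we have $u>0$ at all nearby points with $t<\bar t$. The observation with $\phi=\bar t-t$ gives $-1\ge0$, which is false. So $\varphi=0$ at every such point. Then the observation applies to $\phi=\varphi$ and contradicts (2).
\end{proof}

We use two kinds of barrier. For $\varphi=z-\psi(t,x,y)$, condition (2) is
\begin{equation}\label{eq:zbar}
\psi_t>\langle A_\psi\tau,\tau\rangle ,
\end{equation}
where $\tau=V_\psi/|V_\psi|$ if $V_\psi\ne0$, and $\tau$ ranges over all unit vectors if $V_\psi=0$. For $\varphi=Y(t,x,z)-y$ there are no characteristic points, and condition (2) is
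\begin{equation}\label{eq:ybar}
Y_t<\frac{Y_{xx}+2YY_{xz}+Y^2Y_{zz}+pY_z}{1+p^2},\qquad p=Y_x+YY_z .
\end{equation}

A \emph{box} is a set $B=\overline D\times[z_-,z_+]$, where $D$ is an open disc. We say that $\Gamma(t)$ \emph{is the graph of $f:\overline D\to(z_-,z_+)$ in $B$} if one of the functions $\pm u(t,\cdot)$ has the sign of $z-f$ at every point of $B$. Replacing $u$ by $-u$, we always take the plus sign.

\begin{lemma}[Bounded speed]\label{lem:speed}
Let $\Gamma(t_0)$ be the graph of $f\in C^2(\overline D)$ in $B$, and let $D'\Subset D$. There are $C_1\ge1$ and $s_0>0$ with the following property. Suppose that $|t_1-t_0|\le s_0$ and that $\Gamma(t_1)$ is the graph of $f_1$ in $B$, with $\|f_1-f\|_{C^2}\le s_0$. Then for $0\le s\le s_0$, at the points of $B$ over $D'$,
$$u(t_1+s,\cdot)>0\ \text{ if }z>f_1+C_1s,\qquad u(t_1+s,\cdot)<0\ \text{ if }z<f_1-C_1s .$$
\end{lemma}

\begin{proof}
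Take a smooth $\chi\ge0$ which vanishes on $D'$ and is positive on $\partial D$. For $\epsilon>0$ let $\psi=f_1+\chi+C_1s+\epsilon$. Then \eqref{eq:zbar} holds if $C_1$ is large. By continuity, $u>0$ on the top and on the lateral part of $\{\psi\le z\le z_+\}$ if $s_0$ is small, independently of $\epsilon$. Apply Lemma \ref{lem:barrier} and let $\epsilon\to0$. The lower bound is proved in the same way.
\end{proof}

\section{Coupling of controlled diffusion processes.}
\subsection{The value function.}
We return to the general setting. Let $\cQ$ be the convex set of symmetric $m\times m$ matrices with $0\le Q\le I$ and $\tr Q=m-1$. A \emph{controlled path} is a solution, on some filtered probability space, of the It\^o equation
\begin{equation}\label{eq:sde}
d\xi=\sqrt2\,\sigma^T(\xi)\,dM+\mu(\xi,Q)\,ds,\qquad \mu(x,Q)=\sum_{i,j}Q_{ij}\nabla_{X_i}X_j(x).
\end{equation}
Here $M$ is a continuous martingale with $d\langle M\rangle=Q\,ds$, and $Q$ is predictable with values in $\cQ$. After enlarging the probability space, $dM=\nu\,dB$ with $\nu=Q^{1/2}$ and $B$ a Brownian motion. So these are the paths of \cite{DDR}. For a bounded continuous $g$ the value function, written in forward time, is
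\begin{equation}\label{eq:value}
U(t,x)=\inf\big\{\esssup g(\xi(t))\ :\ \xi\text{ a controlled path},\ \xi(0)=x\big\}.
\end{equation}
The map $g\mapsto U$ is monotone and commutes with continuous nondecreasing functions.

We use two results of \cite{DDR} (Theorem 5.1 and Lemma 5.1 of the arXiv version). For $g$ bounded and H\"older continuous, $U$ is a possibly discontinuous viscosity solution of \eqref{eq:level}. If moreover $g\ge1$, then
$$U(t,x)=\lim_{p\to\infty}\inf_\xi\big(\dE\,g(\xi(t))^p\big)^{1/p}.$$
After adding a constant to $g$, this formula shows that
\begin{equation}\label{eq:prob}
\inf_\xi\dP\big(g(\xi(t))>\lambda'\big)=0\ \text{ for all }\lambda'>\lambda\quad\Longrightarrow\quad U(t,x)\le\lambda .
\end{equation}

From now on $\Omega$ is a bounded open set with $C^2$ boundary $\Gamma_0$, and $g$ is a \emph{defining function}. By this we mean that $g\in C^2$ is negative in $\Omega$, positive outside $\overline\Omega$ and constant outside a compact set, with $Dg\ne0$ on $\Gamma_0$. It\^o's formula gives
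\begin{equation}\label{eq:ito}
dg(\xi)=\sqrt2\,\cX g(\xi)\cdot dM+\tr\big(Q(\cX^2g)^*(\xi)\big)\,ds .
\end{equation}
Let $C_0$ bound the absolute value of the last coefficient, for all points and all $Q\in\cQ$.

\begin{lemma}\label{lem:hold}
\begin{enumerate}
\item If $g(\xi(t))\le\lambda$ a.s., then a.s.\ $g(\xi(s))\le\lambda+C_0(t-s)$ for all $s\le t$.
\item Let $\zeta>0$. From any, possibly random, initial point there is a controlled path with $g(\xi(s))\le g(\xi(0))+C_0s+N(s)$, where $N$ is a martingale with $N(0)=0$ and $\langle N\rangle(s)\le2\zeta^2s$.
\end{enumerate}
In particular $|U(t,x)-g(x)|\le C_0t$.
\end{lemma}

\begin{proof}
(1) holds because $g(\xi(s))+C_0s$ is a continuous submartingale.

For (2) take smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, $\chi_1=0$ near $0$ and $\chi_2=0$ on $[1,\infty)$. Evaluate them at $|\cX g(\xi)|/\zeta$. Let $n_0=\cX g/|\cX g|$, let $B,B'$ be independent Brownian motions, and set
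$$dM=\chi_1(I-n_0\otimes n_0)\,dB+\chi_2(I-e_1\otimes e_1)\,dB' .$$
Then $Q\in\cQ$, and \eqref{eq:sde} has locally Lipschitz coefficients of linear growth. Only the second term contributes to the martingale in \eqref{eq:ito}, and only where $|\cX g|\le\zeta$.

The last assertion follows from (1), (2) and \eqref{eq:prob}.
\end{proof}

\subsection{The coupling.}
A contact transformation multiplies $dM$ by a matrix, and in general this destroys admissibility. Multiplication by a conformal matrix only changes the clock. The next lemma allows us to replace one by the other in a prescribed direction.

\begin{lemma}\label{lem:conf}
Let $\zeta>0$. For $m\times m$ matrices $S$ with $|S-I|\le\frac12$ and for $v\in\R^m$, there is a matrix $K(S,v)$, smooth in $(S,v)$, which is a positive multiple of a rotation and satisfies
$$|K-I|\le C|S-I|,\qquad |(K-S)^Tv|\le C\zeta .$$
The constant $C$ depends only on $m$.
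\end{lemma}

\begin{proof}
For $v\ne0$ consider the rotation which takes the direction of $v$ to that of $S^Tv$ and fixes the vectors orthogonal to both. Let $K_0(S,v)^T$ be this rotation multiplied by $|S^Tv|/|v|$. Then $K_0$ is smooth and homogeneous of degree zero in $v$. Moreover $K_0(I,v)=I$ and $K_0^Tv=S^Tv$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Set $K=K_0\big(I+\chi(|v|/\zeta)(S-I),v\big)$, and $K=I$ for $v=0$.
\end{proof}

Assume now that the geometry is transitive, and that $W$ is a contact vector field with $Wg>0$ on $\Gamma_0$. Fix $\delta,\kappa>0$ such that $\{g\le3\delta\}$ is compact and
\begin{equation}\label{eq:trans}
Wg\ge2\kappa\quad\text{on }\{|g|\le3\delta\}.
\end{equation}
Choose contact vector fields $W_1=W,W_2,\dots,W_d$ which span $\R^n$ at each point of $\{g\le3\delta\}$. Let $\Phi(a,\cdot)$ be the time-one flow of $\sum_ka_kW_k$.

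For $a\in\R^d$ small and $x$ near $\{g\le3\delta\}$, the matrix $D_a\Phi$ has a smooth right inverse $E(a,x)$. Integrating the bracket relations along the flow, we find a smooth $m\times m$ matrix $S(a,x)$ with
$$D_x\Phi(a,x)\,\sigma^T(x)=\sigma^T(\Phi(a,x))\,S(a,x),\qquad S(0,x)=I .$$

\begin{prop}\label{prop:coupling}
There are $r,T,\eps_0>0$ with the following property. Let $t,t'\in[0,T]$, $|U(t,x)|\le\delta$, $0<\eps\le\eps_0$ and $\theta\in\{0,1\}$. If $|t'-t|\le r\eps$ and $|a_0+\theta\eps e_1|\le r\eps$, then
$$U\big(t',\Phi(a_0,x)\big)\le U(t,x)+(1-2\theta)\kappa\eps .$$
\end{prop}

\begin{proof}
We take $\eps_0\le r\le\frac12$ and $C_0T\le\delta$. The constants $C$ below do not depend on $r$, $T$, $\eps$, or on the parameter $\zeta>0$ of Lemmas \ref{lem:hold} and \ref{lem:conf}.

Fix $\lambda\in(U(t,x),2\delta)$ and a controlled path $\xi$ from $x$ with $g(\xi(t))\le\lambda$ a.s. By Lemma \ref{lem:hold}, $\xi$ stays in $\{g\le3\delta\}$ up to time $t$.

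\emph{Step 1: the second path.} Put $\bar a=-\theta\eps e_1$. Define the following functions of $(a,x)$:
$$G=E\,\sigma^T(\Phi),\qquad v=G^T(a-\bar a),\qquad K=K(S,v),\qquad Z=\begin{pmatrix}G(K-S)\\ \sigma^T(x)\end{pmatrix}.$$
Define also
$$b(a,x,Q)=E\Big[\mu(\Phi,KQK^T)-D_x\Phi\,\mu(x,Q)-\tr\big(D^2\Phi\,ZQZ^T\big)\Big],$$
where $D^2\Phi$ is the Hessian in $(a,x)$, taken componentwise. The bracket is a smooth function of $(a,x,K,Q)$, and it vanishes when $a=0$ and $K=I$. Hence
\begin{equation}\label{eq:small}
|K-I|+|K-S|+|b|\le C\eps\qquad\text{for }|a-\bar a|\le2r\eps .
\end{equation}
Along $\xi$ we solve
$$da=\sqrt2\,G(K-S)\,dM+b\,ds,\qquad a(0)=a_0 .$$
For fixed $\zeta$ the coefficients are Lipschitz in $a$. So there is a strong solution until $|a-\bar a|$ reaches $2r\eps$. By It\^o's formula, $\eta=\Phi(a,\xi)$ satisfies
$$d\eta=\sqrt2\,\sigma^T(\eta)K\,dM+\mu(\eta,KQK^T)\,ds .$$
Write $K=cO$ with $c>0$ and $O$ a rotation. Then $KQK^T=c^2OQO^T$, the matrix $OQO^T$ lies in $\cQ$, and $\mu$ is linear in $Q$. Therefore $\eta$ is a controlled path with respect to the clock $\ell(s)=\int_0^sc^2$. By \eqref{eq:small}, $|\ell(s)-s|\le CT\eps$.

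Let $s_*$ be the first time at which $s=t$, or $\ell(s)=t'$, or $|a-\bar a|=2r\eps$. From clock time $\ell(s_*)$ to $t'$ we continue the path by Lemma \ref{lem:hold}(2). This gives a controlled path $\tilde\eta$ on $[0,t']$ which starts at $\Phi(a_0,x)$.

\emph{Step 2: the parameter stays near $\bar a$.} By \eqref{eq:small},
$$d|a-\bar a|^2=2\sqrt2\,\big((K-S)^Tv\big)\cdot dM+O(\eps^2)\,ds .$$
By Lemma \ref{lem:conf}, the martingale part has quadratic variation at most $C\zeta^2T$. Choose $T$ so that $CT\le r^2$. Then the initial value and the drift contribute at most $2r^2\eps^2$ to $|a-\bar a|^2$. By Doob's inequality, the probability that $|a(s_*)-\bar a|=2r\eps$ tends to $0$ as $\zeta\to0$.

Outside this event, $s_*=t$ or $\ell(s_*)=t'$. In both cases
\begin{equation}\label{eq:times}
0\le t-s_*\le2r\eps,\qquad 0\le t'-\ell(s_*)\le2r\eps .
\end{equation}

\emph{Step 3: the final cost.} Assume \eqref{eq:times} and put $y=\xi(s_*)$. By Lemma \ref{lem:hold}(1), $g(y)\le\lambda+2C_0r\eps$. Since $\eps\le r$, Taylor's formula gives
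$$g(\eta(s_*))\le g(y)-\theta\eps\,Wg(y)+Cr\eps .$$
If $g(y)\ge-3\delta$, then \eqref{eq:trans} yields
$$g(\eta(s_*))\le\lambda-2\theta\kappa\eps+Cr\eps .$$
If $g(y)<-3\delta$, the same bound holds for $\eps_0$ small, because $\lambda>-\delta$. The continuation increases $g$ by at most $2C_0r\eps$, plus a term which tends to $0$ in probability as $\zeta\to0$. By \eqref{eq:prob},
$$U(t',\Phi(a_0,x))\le\lambda-2\theta\kappa\eps+Cr\eps .$$
We fix first $r$ with $Cr\le\kappa$, and then $T$ and $\eps_0$. Letting $\lambda\downarrow U(t,x)$ ends the proof.
\end{proof}

\section{Short time existence for contact-convex hypersurfaces.}
We can now prove our first main result.

\begin{teo}\label{thm:exist}
Let the geometry be transitive, with $X_i$ and $\nabla_{X_i}X_j$ Lipschitz. Let $\Gamma_0=\partial\Omega$ be a contact-convex $C^2$ hypersurface, with outward contact vector field $W$ and defining function $g$. Let $U$ be the value function \eqref{eq:value}, and let $\Gamma(t)=\{U(t,\cdot)=0\}$. Then there are $T>0$ and a Lipschitz function $h:[0,T]\times\Gamma_0\to\R$, with $h(0,\cdot)=0$, such that
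$$\Gamma(t)=\{\exp(h(t,p)W)\,p\ :\ p\in\Gamma_0\},\qquad 0\le t\le T .$$
The set $\Gamma(t)$ is a Lipschitz hypersurface isotopic to $\Gamma_0$, and no fattening occurs. Moreover, there are $c,C>0$ such that the following hold on $[0,T]$.
\begin{enumerate}
\item The truncation $\max(-c,\min(U,c))$ is a Lipschitz viscosity solution of \eqref{eq:level}.
\item If $\tilde g$ is continuous and $\sup|\tilde g-g|\le\eps\le c$, then the zero set of its value function at time $t$ lies within distance $C\eps$ of $\Gamma(t)$.
\end{enumerate}
\end{teo}

\begin{proof}
For $\rho_0$ small, $(p,\rho)\mapsto\exp(\rho W)p$ is a $C^1$ diffeomorphism of $\Gamma_0\times[-\rho_0,\rho_0]$ onto a collar $\cN\subset\{|g|\le\delta/2\}$. Choose $c>0$ such that $|g|\ge2c$ outside the interior of $\cN$. Decrease the time $T$ of Proposition \ref{prop:coupling} so that $C_0T<\min(c,\delta/2)$. By Lemma \ref{lem:hold}, $|U|\le\delta$ on $[0,T]\times\cN$. Outside the interior of $\cN$, $U$ has the sign of $g$ and $|U|>c$.

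Since $D_a\Phi$ is onto, any two nearby points $x,x'\in\cN$ are related by $x'=\Phi(a_0,x)$ with $|a_0|\le C|x-x'|$. Proposition \ref{prop:coupling} with $\theta=0$ then shows that $U$ is Lipschitz on $[0,T]\times\cN$. With $\theta=1$, $t'=t$ and $a_0=-\eps e_1$, it shows that
$$\rho\mapsto U(t,\exp(\rho W)p)-\kappa\rho$$
is nondecreasing. So $U$ has exactly one zero $\rho=h(t,p)$ on each flow line in $\cN$, and $h$ is Lipschitz.

The truncation is Lipschitz by what we have just proved. It is the value function of the truncated datum, so it is a viscosity solution by \cite{DDR}. This gives (1). In (2) the two value functions differ by at most $\eps$. Hence the zero set in question is contained in $\{|U|\le\eps\}\subset\{|\rho-h|\le\eps/\kappa\}$.
\end{proof}

By Example \ref{ex:contact} we obtain the following.

\begin{coroll}\label{cor:generic}
Let $X_1,X_2$ be a frame of a contact distribution on $\R^3$ satisfying the Lipschitz conditions, for instance that of $\dH^1$ or of the roto-translation geometry. Then the conclusions of Theorem \ref{thm:exist} hold for a $C^1$-open and $C^\infty$-dense set of smooth closed connected surfaces.
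\end{coroll}

\section{Loss of smoothness in the Heisenberg group.}
In this section $u$ is any continuous viscosity solution of \eqref{eq:level} on $[0,T)\times\dH^1$. By Theorem \ref{thm:exist}(1), this includes the evolutions of the previous section.

\subsection{A topological obstruction.}
It was observed in \cite{DDR} that at the characteristic points of a rotational surface the horizontal Hessian has a double eigenvalue, so that the equation is continuous there. We show that, without any symmetry, the flow forces this at the isolated characteristic points of $C^2$ time slices, outside a countable set of times.

\begin{teo}\label{thm:genus}
For all $t\in[0,T)$ outside an at most countable set the following holds. Let $\Sigma$ be a closed connected $C^2$ surface. Assume that $\Gamma(t)$ coincides with $\Sigma$ in a neighbourhood of $\Sigma$, and that $u(t,\cdot)$ changes sign across $\Sigma$. Then the characteristic set of $\Sigma$ consists of finitely many umbilic points and finitely many disjoint $C^1$ circles. The number of umbilic points equals the Euler characteristic $\chi(\Sigma)$. In particular $\Sigma$ is a sphere or a torus.
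\end{teo}

The index count in Step 4 below follows Cheng, Hwang, Malchiodi and Yang \cite{CHMY}, who proved that closed $C^2$ surfaces with bounded horizontal mean curvature have genus at most one. Their hypothesis is not available here. It fails even for the explicit smooth solution of \cite{FLM}, see \cite{BFF}.

\begin{proof}
\emph{Step 1: the exceptional times.} For each box $B$ with rational data, consider the pairs $(t,f)$ such that $\Gamma(t)$ is the graph of $f\in C^2(\overline D)$ in $B$. They form a subset of the separable space $\R\times C^2(\overline D)$, so at most countably many of them are isolated. We discard the corresponding times, for all such boxes.

Let $t$ be a remaining time. Near a given characteristic point, $\Sigma$ is the graph of some $f$ in a rational box. Let $q_0$ be the projection of the point, and take a disc $D'$ with $q_0\in D'\Subset D$. There are times $t_k\to t$, $t_k\ne t$, at which $\Gamma(t_k)$ is the graph of $f_k$, with $f_k\to f$ in $C^2$. Put
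$$s_k=|t_k-t|,\qquad w_k=\frac{f_k-f}{t_k-t}.$$
By Lemma \ref{lem:speed}, $|w_k|\le C_1$ on $D'$. Also $\|D^2w_k\|_\infty=o(1/s_k)$. By interpolation, $\|Dw_k\|_{L^\infty(D')}=o(s_k^{-1/2})$. So we can choose $r_k\to0$ with
\begin{equation}\label{eq:rk}
r_k/\sqrt{s_k}\to\infty,\qquad r_k\|Dw_k\|_{L^\infty(D')}\to0 .
\end{equation}

\emph{Step 2: the velocity at scale $r_k$.} Write $A=A_f(q_0)$, $L=DV_f(q_0)$, and $\Theta(v)=\langle Av,v\rangle/|v|^2$ for $v\ne0$. We claim that
\begin{equation}\label{eq:consist}
q_k\to q_0,\quad V_f(q_k)/r_k\to v\ne0\qquad\Longrightarrow\qquad w_k(q_k)\to\Theta(v).
\end{equation}
Let $\tilde f$ be the earlier of the two graphs $f$ and $f_k$, and let $s\in[0,s_k]$ be the time elapsed since then. Given $\epsilon>0$, define $R$ by $\epsilon R^2=C_1+|\Theta(v)|$. On the disc $|q-q_k|\le R\sqrt{s_k}$ consider
$$\psi=\tilde f(q)+\epsilon|q-q_k|^2+(\Theta(v)+3\epsilon)s+\epsilon s_k .$$
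On the boundary of the disc, and at $s=0$, we have $\psi>\tilde f+C_1s$. By \eqref{eq:rk}, $V_\psi/r_k\to v$ uniformly, while $A_\psi\to A+2\epsilon I$. So \eqref{eq:zbar} holds for large $k$. Lemmas \ref{lem:barrier} and \ref{lem:speed} give $w_k(q_k)\le\Theta(v)+4\epsilon$. The lower bound is symmetric, and \eqref{eq:consist} follows.

Now let $q_k\to q_0$ and $V_f(q_k)/r_k\to v$, possibly along a subsequence, where $v=0$ is allowed. For every $e\in\R^2$ we have $V_f(q_k+r_ke)/r_k\to v+Le$. By \eqref{eq:rk}, $w_k(q_k+r_ke)-w_k(q_k)\to0$. Hence \eqref{eq:consist} shows that
\begin{equation}\label{eq:const}
\Theta\text{ is constant on }(v+\operatorname{range}L)\setminus\{0\}.
\end{equation}

\emph{Step 3: the characteristic set.} If $L$ is invertible, take $q_k=q_0$. By \eqref{eq:const} the point is umbilic. By \eqref{eq:det}, $\det L>0$, so $q_0$ is an isolated zero of $V_f$ of index $+1$.

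If $L$ is singular, then by \eqref{eq:det} it has rank one and $\det A=-\frac14$. In particular $\Theta$ is not constant. Let $e$ span the range of $L$. Near $q_0$ the set $\{e\cdot V_f=0\}$ is a $C^1$ arc, which contains all the zeros of $V_f$. We claim that $V_f$ vanishes on this arc near $q_0$.

If not, the intermediate value theorem gives points $q_k\to q_0$ on the arc with $|V_f(q_k)|=r_k$ for all large $k$. Along a subsequence, $V_f(q_k)/r_k$ tends to a unit vector $v\perp e$. The line $v+\R e$ meets every line through the origin except one. So \eqref{eq:const} forces $\Theta$ to be constant, a contradiction.

By compactness, the characteristic set has the stated form.

\emph{Step 4: the index count.} Let $F$ be a $C^2$ defining function of $\Sigma$. The field $V=(X_2F)X_1-(X_1F)X_2$ is $C^1$ and tangent to $\Sigma$, and it vanishes exactly at the characteristic points. In a graph chart it is a nonvanishing multiple of $V_f$.

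Along a characteristic circle, $DV$ annihilates the tangent line and has nonzero trace. Let $\rho$ be a $C^1$ coordinate transverse to the circle and vanishing on it. Then $V\rho=(\tr DV+o(1))\rho$. So $V$ is transverse to the boundary of a thin annulus around the circle. Removing these annuli does not change the Euler characteristic. The Poincar\'e--Hopf theorem on the remaining surface shows that $\chi(\Sigma)$ is the number of umbilic points.
\end{proof}

\begin{rem}[Classical solutions]
Consider a family of closed $C^2$ surfaces with continuous Euclidean normal velocity, which satisfies the law of motion at its non-characteristic points. In a graph chart $f_t$ is continuous, and $f_t=\langle A_fV_f,V_f\rangle/|V_f|^2$ where $V_f\ne0$. This gives \eqref{eq:const} directly, for any $r_k\to0$. Steps 3 and 4 then apply at every time. So there is no classical solution of genus at least two on any time interval.
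\end{rem}

\begin{coroll}
For an open and dense set of smooth closed connected surfaces of genus at least two in $\dH^1$, there is $T>0$ such that the evolution given by \eqref{eq:value} is a Lipschitz surface of the same genus for all $t\in[0,T]$, and is a $C^2$ surface for at most countably many such $t$.
\end{coroll}

\begin{proof}
Combine Corollary \ref{cor:generic} with Theorem \ref{thm:genus}.
\end{proof}

\subsection{Hyperbolic characteristic points.}
The next result is local, and applies to surfaces of any genus.

\begin{teo}\label{thm:hyp}
Let $\Gamma(0)$ be the graph of a smooth function $f_0$ in a box $B$, with a hyperbolic characteristic point $p$ in the interior of $B$. There are $c_*,t_*>0$ such that the following holds whenever $0<t<t_*$ and $\Gamma(t)$ is the graph of a function $f$ in $B$.
\begin{enumerate}
\item If $f\in C^2$, then $\sup|D^2f|\ge c_*\sqrt{\log(1/t)}$.
\item Assume that $\Gamma(0)$ contains a horizontal segment centred at $p$ in the stable direction. If $f\in C^1$, then $\sup|Df-Df_0|\ge c_*$.
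\end{enumerate}
\end{teo}

Let us first explain the mechanism heuristically. Suppose that the surface contains the $x$-axis, and has the form $y=\alpha(t,x)z+O(z^2)$ near it. To first order in $z$, equality in \eqref{eq:ybar} becomes
$$\alpha_t=\alpha_{xx}+3\alpha\alpha_x+\alpha^3 .$$
This is a viscous Burgers equation with a source. A front of height $M$ moves to the left with speed at least of order $M$. For the hyperbolic point $z=-kxy$, $k>0$, we have $\alpha(0,x)=1/(k|x|)$ on $x<0$. So the characteristic point emits fronts of arbitrarily large height and speed. Each of them lives in a very thin layer around the axis, and we have to show that the rest of the surface does not destroy this layer.

The rigorous statement is the following. It is proved in the Appendix.

\begin{prop}\label{prop:front}
Let $k>0$ and $b,C_1\ge1$. Put $H=C_1+2$ and
$$q(x,y)=-kxy+\tfrac k2|xy|+by^2 .$$
There are $c\in(0,\frac14)$ and $L_0$ such that the following holds for $L\ge L_0$ and $\rho=e^{-cL^2}$. Let $u$ be a continuous viscosity solution on $[0,2)\times\dH^1$ with
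\begin{equation}\label{eq:hyp}
u>0\quad\text{when}\quad 0\le t\le1,\quad |x|,|y|\le L,\quad q(x,y)+C_1t+\rho<z\le H .
\end{equation}
Then, with $M=2cL$ and $\eta=\rho^{1/4}$,
$$u(1,x,\eta,4\eta/M)>0\qquad\text{for }-cL\le x\le0 .$$
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:hyp}]
After a left translation and a rotation, $p=0$ and the stable direction is the $x$-axis. Then, for some $k>0$,
$$f_0=-kxy+\tfrac12\partial_y^2f_0(0)\,y^2+O(|x|^3+|y|^3).$$
Let $C_1$ be given by Lemma \ref{lem:speed}, and let $b=1+\sup|D^2f_0|$. Take $c$ from Proposition \ref{prop:front}. Dilations and the map $(x,y,z)\mapsto(x,-y,-z)$ preserve the equation. So
$$u_1(s,x,y,z)=u(ts,\sqrt t\,x,\sqrt t\,y,tz),\qquad u_2(s,x,y,z)=-u_1(s,x,-y,-z)$$
are solutions. Let $F_0=t^{-1}f_0(\sqrt t\,\cdot)$ and $F=t^{-1}f(\sqrt t\,\cdot)$. Fix a small $r_0>0$. Suppose that $L_0\le L\le r_0/\sqrt t$ and
\begin{equation}\label{eq:close}
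|F_0+kxy|\le\tfrac k2|xy|+by^2+e^{-cL^2}\qquad\text{for }|x|,|y|\le L .
\end{equation}
By Lemma \ref{lem:speed}, both $u_1$ and $u_2$ satisfy \eqref{eq:hyp} for small $t$. Proposition \ref{prop:front} gives $F(-cL,\eta)-F(-cL,-\eta)<8\eta/M$. Hence
\begin{equation}\label{eq:flat}
F_y(-cL,y_1)\le\frac2{cL}\qquad\text{for some }|y_1|\le\eta .
\end{equation}

(1) Take $L^2=\frac1{4c}\log(1/t)$. The cubic remainder in $F_0$ is $O(\sqrt t\,L^3)$, while $e^{-cL^2}=t^{1/4}$. So \eqref{eq:close} holds for small $t$. From \eqref{eq:close} and $|F-F_0|\le C_1$ we get $F(-cL,1)-F(-cL,-1)\ge kcL-C$. Thus $F_y(-cL,y_2)\ge kcL/2-C$ for some $|y_2|\le1$. Together with \eqref{eq:flat}, this gives $\sup|f_{yy}|=\sup|F_{yy}|\ge kcL/8$ for small $t$.

(2) Now $f_0(x,0)=0$ near $0$. Therefore $|f_0+kxy|\le\frac k2|xy|+by^2$ for $|x|,|y|\le r_0$, if $r_0$ is small. So \eqref{eq:close} holds with $L=r_0/\sqrt t$. By \eqref{eq:flat},
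$$f_y(-cr_0,\sqrt t\,y_1)\le\frac{2t}{cr_0},\qquad\text{whereas}\qquad\partial_yf_0(-cr_0,0)\ge\frac{kcr_0}2 .$$
This proves (2). Note that the distance $cr_0$ from $p$ does not depend on $t$.
\end{proof}

\begin{coroll}
There is a smooth contact-convex sphere in $\dH^1$ for which the function $h(t,\cdot)$ of Theorem \ref{thm:exist} does not tend to $0$ in $C^1$ along any sequence $t\downarrow0$. In particular, $h$ is not $C^1$ on $[0,T']\times\Gamma_0$ for any $T'>0$.
\end{coroll}

\begin{proof}
The sphere $x^2+y^2+z^2=1$ is transverse to the contact vector field $x\partial_x+y\partial_y+2z\partial_z$. Using a cut-off at scale $\epsilon$, replace it near $(0,0,1)$ by the graph $z=1-xy$. The change is $O(\epsilon)$ in $C^1$, so transversality persists for small $\epsilon$. If $h(t_j,\cdot)\to0$ in $C^1$, then near $(0,0,1)$ the sets $\Gamma(t_j)$ are graphs converging in $C^1$ to the initial one. This contradicts Theorem \ref{thm:hyp}(2).
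\end{proof}

\section{Appendix.}
\begin{proof}[Proof of Proposition \ref{prop:front}]
We first show that $u>0$ on a vertical wall, whose lower edge is exponentially close to the middle part of the $x$-axis. Then we attach a travelling front to this wall. Throughout, $L$ is large in terms of $k,b,C_1$ and $c$.

\emph{Step 1: the wall.} Let $c_0=\min\{\frac12,\frac k{16C_1}\}$ and $\omega=c_0L$. Consider
$$J=\{(t,x):\ 0\le t\le1,\ e^{\omega^2t}|\sinh\omega x|\le\sinh\omega L\}=\{|x|\le a(t)\}.$$
Here $L/2\le L-\omega t\le a(t)\le L$. On $J$ define
$$\gamma(t,x)=\frac1\omega\arcsin\frac{e^{\omega^2t}\sinh\omega x}{2\sinh\omega L}.$$
This is a piece of the well-known ``hairclip'' solution of the curve shortening flow (see \cite{NIW}). One checks directly that
$$\gamma_t=\frac{\gamma_{xx}}{1+\gamma_x^2},\qquad 0<\gamma_x\le1 .$$
Moreover $\gamma$ is odd in $x$ and convex for $x\ge0$, and $\gamma(t,a(t))=\pi/(6\omega)$. So $|\gamma|\le2|x|/(\omega L)$, and therefore
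\begin{equation}\label{eq:q}
q(x,\gamma)\le-\tfrac k4|x\gamma|\le0\ \text{ on }J,\qquad q(x,\gamma)\le-\frac k{16c_0}\le-C_1\ \text{ for }|x|=a(t).
\end{equation}
Define $e(t,x)$ by $e_x=\gamma$, $e_t=\arctan\gamma_x$ and $e(0,0)=2\rho$. The equation for $\gamma$ makes these conditions compatible. We have $e\ge2\rho$ and $\min_Je_t>0$. The wall is
$$\mathcal W=\{(t,x)\in J,\ y=\gamma(t,x),\ e(t,x)\le z\le H\}.$$
By \eqref{eq:hyp} and \eqref{eq:q}, $u>0$ at the points of $\mathcal W$ with $t=0$, or $|x|=a(t)$, or $z=H$.

For $|x|\le L/4$ we have $\gamma_x\le3e^{\omega^2-3\omega L/4}\le3e^{-c_0L^2/4}$. So, if $c\le c_0/5$,
\begin{equation}\label{eq:central}
|\gamma|\le\rho,\qquad e\le3\rho\qquad\text{for }|x|\le L/4 .
\end{equation}

\emph{Step 2: $u>0$ on the whole wall.} In this step $L$ is fixed. For $\beta$ large and $\delta,\epsilon\in(0,1)$, define $G$ by
$$G(0)=0,\qquad G'(v)=v\lambda(v),\qquad\lambda(v)=\beta+\tfrac\delta2\log(v^2+\epsilon^2).$$
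Then $0\le v\lambda'\le\delta$, and $G(v)\ge\beta v^2/2-\delta/4$ for $|v|\le1$. Put $v=y-\gamma(t,x)$, $\psi=e+G(v)$ and
$$P=\{(t,x)\in J,\ |v|\le1,\ \psi\le z\le H\}\supset\mathcal W .$$
On $P$ we have $v^2\le(2H+1)/\beta$ and $z\ge e-\delta/4$. So, for $\delta$ small and $\beta$ large, continuity gives $u>0$ at the points of $P$ with $t=0$, or $|x|=a(t)$, or $z=H$. This holds uniformly in $\epsilon$.

We check \eqref{eq:zbar}. Differentiation gives $V_\psi=v\,(\lambda,\,1+\gamma_x\lambda)$ and
$$\langle A_\psi\tau,\tau\rangle=G''\,(\tau_2-\gamma_x\tau_1)^2-\tau_1(\tau_2-\gamma_x\tau_1)-\gamma_{xx}G'\,\tau_1^2 .$$
Let $v\ne0$, and put $N=\lambda^2+(1+\gamma_x\lambda)^2\ge(1+\lambda^2)/3$. With $\tau=V_\psi/|V_\psi|$ we get
$$\psi_t-\langle A_\psi\tau,\tau\rangle=e_t-\frac{v\lambda'}N-\frac{v\gamma_{xx}\,\lambda(1+2\gamma_x\lambda)}{(1+\gamma_x^2)N}\ge e_t-3\delta-C|v||\gamma_{xx}| .$$
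This is positive on $P$ for $\delta$ small and $\beta$ large, uniformly in $\epsilon$. Fix such $\delta$ and $\beta$.

At $v=0$ we have $\psi_t=e_t$, and $G''(0)=\beta+\delta\log\epsilon\to-\infty$ as $\epsilon\to0$. Hence, for $\epsilon$ small and every unit vector $\tau$,
$$\langle A_\psi\tau,\tau\rangle\le\frac1{4|G''(0)|}<\psi_t .$$
By Lemma \ref{lem:barrier}, $u>0$ on $P$, and so on $\mathcal W$.

\emph{Step 3: the front.} With $M=2cL$ and a constant $\Lambda$ to be chosen, set
$$\alpha=\frac M{1+e^{-M(x-1+Mt)}},\qquad R=e^{\Lambda M^2t}\big(M^4z^2+\sqrt\rho\,\cosh Mx\big),\qquad Y=\alpha z-R .$$
The function $\alpha$ is the travelling wave of Burgers' equation $\alpha_t=\alpha_{xx}+2\alpha\alpha_x$. It satisfies $0<\alpha\le M$, $0<\alpha_x\le M^2$ and $|\alpha_{xx}|\le M^3$. Consider the compact set
$$P'=\{0\le t\le1,\ |x|\le L/4,\ \gamma(t,x)\le y\le Y(t,x,z)\}.$$
By \eqref{eq:central}, on $P'$ we have $\alpha z\ge R-\rho\ge R/2$. Hence
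\begin{equation}\label{eq:P}
R\le2Mz,\qquad\frac{\sqrt\rho\,\cosh Mx}{2M}\le z\le\frac2{M^3}\qquad\text{on }P'.
\end{equation}
Since $\sqrt\rho\,\cosh(ML/4)\ge\frac12$, the set $P'$ has no points with $|x|=L/4$. By \eqref{eq:central} and \eqref{eq:P}, its points with $y=\gamma$ lie on $\mathcal W$, so $u>0$ there.

Next consider the points of $P'$ with $t=0$. Write $x^-=\max(-x,0)$, so that $x^-\alpha(0,x)\le e^{-M}$. If $y\ge0$, then $y\le\alpha z$ and
$$q\le2kx^-y+by^2\le\big(2ke^{-M}+2b/M\big)z .$$
If $y<0$, then $|y|\le\rho$ and $q\le kL\rho+b\rho^2$. Also $\rho\le2M\sqrt\rho\,z$ by \eqref{eq:P}. In both cases $q+\rho<z$ for large $L$, and $u>0$ by \eqref{eq:hyp}.

It remains to check \eqref{eq:ybar}. On $P'$ we have $|Y|\le2Mz$, $R_{xz}=0$ and
$$|R_x|\le MR,\qquad |R_{xx}|\le M^2R,\qquad 0\le R_z\le\frac{2R}z\le4M,\qquad 0\le R_{zz}\le\frac{2R}{z^2}.$$
Therefore, with absolute constants, $p=(\alpha_x+\alpha^2)z+O(MR)$ and
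$$Y_{xx}+2YY_{xz}+Y^2Y_{zz}+pY_z=(\alpha_{xx}+3\alpha\alpha_x+\alpha^3)z+O(M^2R).$$
This expression is $O(M^3z)$, and $p=O(M^2z)$. So division by $1+p^2$ changes it by $O(M^7z^3)$, which is $O(R)$ by \eqref{eq:P}. On the other hand,
$$Y_t=(\alpha_{xx}+2\alpha\alpha_x)z-\Lambda M^2R .$$
Since $\alpha\alpha_x+\alpha^3>0$, condition \eqref{eq:ybar} holds if $\Lambda$ is a large absolute constant. By Lemma \ref{lem:barrier}, $u>0$ on $P'$.

\emph{Step 4: conclusion.} Fix $c=\min\{c_0/5,\ 1/(16(\Lambda+1))\}$. Let $t=1$, $-M/2\le x\le0$ and $z=4\eta/M$. Then $\alpha\ge M/2$. Since $\eta^2=\sqrt\rho$ and $(\Lambda+1)M^2\le cL^2/4$,
$$R\le e^{\Lambda M^2}\big(16M^2+e^{M^2/2}\big)\eta^2\le e^{(\Lambda+1)M^2}\eta^2\le\eta .$$
Thus $\gamma\le\rho\le\eta\le2\eta-R\le Y$. So the point $(1,x,\eta,4\eta/M)$ belongs to $P'$, and $u>0$ there.
\end{proof}

\end{document}
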